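# Recovering and gluing optimal plans of multi-marginal quadratic transport from its reduced problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadpoor and Moameni attach to an $N$-marginal transport problem a reduced problem for each subset of the marginals, and show that optimal plans restrict to solutions of the reduced problems. We ask how many marginals the reduced problems must keep for this operation to be reversible. For the Gangbo–Święch cost on $\mathbb R^n$ the answer is bounded in terms of $n$ alone, however large $N$ is and however singular the marginals are. First, an optimal plan is determined by its restrictions to $n$ coordinates, and the number $n$ is sharp. Second, for compactly supported marginals and $p\ge Cn^3\log(2n)$, every consistent family of solutions of the $p$-marginal reduced problems glues to exactly one optimal plan. For $n\ge2$ this can fail when $p<2n$. Both results rest on an explicit formula which, on the support of an optimal plan, writes a product of $N$ functions of single coordinates as a sum of functions of $n$ coordinates.

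## 1. Introduction

This paper studies how much of a multi-marginal transport problem is retained by its lower-marginal reductions. Let $\mathcal N=\{1,\dots,N\}$, and for $k\in\mathcal N$ let $\mu_k$ be a Borel probability measure with finite second moment on a closed set $X_k\subseteq\mathbb R^n$. We consider

$$
\inf\Big\{\int c\,d\lambda:\ \lambda\in\Pi(\mu_1,\dots,\mu_N)\Big\},\qquad c(x)=\frac12\sum_{i<j}|x_i-x_j|^2, \tag{MKP}
$$

where $\Pi(\mu_1,\dots,\mu_N)$ is the set of probability measures on $X=\prod_kX_k$ with marginals $\mu_k$. Minimizers are called *optimal plans*. Solutions of the dual problem

$$
\sup\Big\{\sum_k\int\varphi_k\,d\mu_k:\ \varphi_k\in L_1(\mu_k),\ \sum_k\varphi_k\le c\Big\} \tag{DMKP}
$$

are called *potentials*.

If the marginals vanish on $(n-1)$-rectifiable sets, the optimal plan is unique and induced by a map. This is the theorem of Gangbo and Święch [10]; see [13] for general costs and [1] for the equivalence with Wasserstein barycenters. For singular marginals both conclusions can fail. Plans carried by several graphs are studied in [3, 9, 16], and non-uniqueness for measures on subspaces is discussed in [8]. For discrete marginals, Altschuler and Boix-Adserà [5] use overlays of power diagrams to compute a barycenter in polynomial time in fixed dimension.

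Ahmadpoor and Moameni [2] approach such problems by lowering the number of marginals. For $\mathcal P\subseteq\mathcal N$, write $x_{\mathcal P}=\pi_{\mathcal P}(x)=(x_k)_{k\in\mathcal P}$, and call $\lambda_{\mathcal P}=\pi_{\mathcal P}\#\lambda$ the *restriction* of $\lambda$. Given potentials, they define

$$
c_{\mathcal P}(x_{\mathcal P})=\inf_{(x_k)_{k\notin\mathcal P}}\Big\{c(x)-\sum_{k\notin\mathcal P}\varphi_k(x_k)\Big\}
$$

and prove, for general costs, that the restriction of an optimal plan solves

$$
\inf\Big\{\int c_{\mathcal P}\,d\tau:\ \tau\in\Pi((\mu_k)_{k\in\mathcal P})\Big\}. \tag{RMKP}
$$

In [2, Section 4] they reconstruct an optimal plan from its restrictions when all but one of the reduced problems involved are solved by maps. They also describe the possible gluings of two reduced plans, each carried by two graphs.

Without maps, one meets two general obstacles. A measure on a product is not determined by its restrictions to $p$ coordinates. Moreover, consistent measures on $p$-fold products need not have a common extension. See Vorob'ev [19], and Gladkov, Kolesnikov and Zimin [11] in the transport setting. It is therefore natural to ask whether some $p$ independent of $N$ removes both obstacles for (MKP). On the line this is classical, because optimal plans are comonotone. We know of no earlier result of this kind for arbitrary marginals when $n\ge2$.

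We show that such a $p$ exists in every dimension.

- **Recovery (Theorem 3.1).** Two optimal plans with the same restrictions to every set of at most $n$ coordinates are equal. In the plane, for instance, the laws of the pairs $(x_i,x_j)$ determine the plan. The number $n$ cannot be lowered.
- **Gluing (Theorem 4.1).** For compact $X_k$ and $p\ge Cn^3\log(2n)$, restriction is a bijection from the optimal plans onto the consistent families of solutions of the $p$-marginal reduced problems. For $n\ge2$, this requires $p\ge2n$ in general.
- **Intermediate regularity (Theorem 5.2).** If $\mu_1$ vanishes on $(n-d-1)$-rectifiable sets, then the restrictions to the first coordinate and $d$ others determine the plan. The case $d=0$ is the uniqueness statement of Gangbo and Święch.

Our starting point is the parametrization of monotone sets by resolvents. It is due to Minty [15] and, for several marginals, to Bartz, Bauschke, Phan and Wang [6]. The main new tool is the identity (3.4). For coordinate projections it reduces to the anchored decomposition of a function of several variables [14]. A discrete relative is the theorem of Varchenko and Gelfand [17] that functions on the chambers of a hyperplane arrangement in $\mathbb R^n$ are polynomials of degree at most $n$ in the indicators of the half-spaces. The cancellation behind (3.4) is the prism argument of homology theory. The selection of coordinates in Section 4 uses two other standard devices, random sampling over a net and the trace–rank inequality for Gram matrices.

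Section 2 collects preliminaries. Section 3 proves the identity and the recovery theorem, and Section 4 proves the gluing theorem. Section 5 contains applications and the examples showing sharpness. The Appendix records what we need about integration over Lipschitz cubes.

## 2. Preliminaries

Put $s(x)=x_1+\dots+x_N$, so that

$$
c(x)=\frac N2\sum_k|x_k|^2-\frac12|s(x)|^2 .
$$

The letter $C$ denotes absolute constants.

### 2.1. Monotone sets

**Definition 2.1.** A non-empty closed set $\mathcal S\subseteq(\mathbb R^n)^N$ is *monotone* if

$$
\langle x_k-y_k,\ s(x)-s(y)\rangle-|x_k-y_k|^2\ge0\qquad\text{for all }x,y\in\mathcal S,\ k\in\mathcal N. \tag{2.1}
$$

The left side of (2.1) is the change in $c(x)+c(y)$ when $x_k$ and $y_k$ are exchanged. An optimal plan $\lambda$ is also optimal as a two-marginal plan between $\mu_k$ and $\lambda_{\mathcal N\setminus\{k\}}$. For a continuous non-negative cost, the support of such a plan of finite cost is cyclically monotone [18, Chapter 5]. Hence the support of every optimal plan is monotone.

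Parts (i) and (ii) of the next lemma are standard; compare [6, Lemma 2.3].

**Lemma 2.2.** *Let $\mathcal S$ be monotone and let $K$ be the closed convex hull of $s(\mathcal S)$. There are $1$-Lipschitz maps $T_k:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) $T_k(s(x))=x_k$ for $x\in\mathcal S$;*

*(ii) $T_k^{-1}$ is a maximal monotone operator, so the fibres of $T_k$ are closed and convex;*

*(iii) for every $R$, the set $\{t\in K:\ |T_k(t)|\le R\text{ for all }k\}$ is bounded.*

*Proof.* By (2.1), the relation $\{(x_k,s(x)-x_k):x\in\mathcal S\}$ is monotone. Extend it to a maximal monotone operator $M_k$. By Minty's theorem [15], $T_k=(\mathrm{id}+M_k)^{-1}$ is everywhere defined, monotone and $1$-Lipschitz. It is therefore maximal monotone, and so is its inverse. This gives (i) and (ii).

The map $\overline T=\sum_kT_k$ is monotone and fixes each point of $s(\mathcal S)$. If (iii) fails, there are $t_m\in K$ with $|t_m|\to\infty$, $t_m/|t_m|\to e$ and $\overline T(t_m)\to w$. For $t\in s(\mathcal S)$ we have $\langle\overline T(t_m)-t,t_m-t\rangle\ge0$, and in the limit $\langle t,e\rangle\le\langle w,e\rangle$. This inequality extends to all $t\in K$, which contradicts $\langle t_m,e\rangle\to\infty$. ∎

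### 2.2. The minimizing set and the reduced problems

Whenever reduced problems are involved, we assume that the $X_k$ are compact, and we fix any continuous potentials. These exist by duality [12] and $c$-conjugation. Set

$$
f_k=\frac N2|\cdot|^2-\varphi_k,\qquad G(x)=c(x)-\sum_k\varphi_k(x_k)=\sum_kf_k(x_k)-\frac12|s(x)|^2\ge0. \tag{2.2}
$$

The *minimizing set* $\mathcal S=\{x\in X:G(x)=0\}$ is compact, and a plan is optimal if and only if it is concentrated on $\mathcal S$. Exchanging a coordinate of two points of $\mathcal S$ cannot decrease the sum of their $G$-values, so $\mathcal S$ is monotone.

The function $c_{\mathcal P}-\sum_{k\in\mathcal P}\varphi_k$ is the minimum of $G$ over the remaining coordinates. It is non-negative and vanishes exactly on $\mathcal S_{\mathcal P}=\pi_{\mathcal P}(\mathcal S)$, which carries the restriction of any optimal plan. Consequently,

$$
\tau\in\Pi((\mu_k)_{k\in\mathcal P})\text{ solves (RMKP)}\iff\tau(\mathcal S_{\mathcal P})=1. \tag{2.3}
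$$

## 3. Recovering an optimal plan from its restrictions

The main result of this section needs no assumption beyond finite second moments.

**Theorem 3.1.** *Let $\lambda$ and $\lambda'$ be optimal plans of (MKP). If $\lambda_B=\lambda'_B$ for every $B\subseteq\mathcal N$ with $|B|\le n$, then $\lambda=\lambda'$.*

*More generally, if $\sigma$ is a finite signed measure on a monotone set and $\sigma_B=0$ whenever $|B|\le n$, then $\sigma=0$.*

We first construct the decomposition used in the proof. Fix a monotone set $\mathcal S$, with $K$ and $T_k$ as in Lemma 2.2. For $x\in\mathcal S$ and $A\subseteq\mathcal N$, the set

$$
K_A(x)=\{t\in K:\ T_k(t)=x_k\text{ for all }k\in A\}
$$

is closed and convex, contains $s(x)$, and depends only on $x_A$. Given $a\in\mathbb R^n$, let $b^a_A(x)$ be its nearest point to $a$. Then

$$
|b_A^a(x)-a|\le|s(x)-a|. \tag{3.1}
$$

This point is a Borel function of $x_A$. Indeed, for closed $E\subseteq\mathbb R^n$ the function $x_A\mapsto\operatorname{dist}(a,K_A(x)\cap E)$ is lower semi-continuous, and $b_A^a(x)\in E$ exactly when this distance equals $\operatorname{dist}(a,K_A(x))$.

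For $B,\mathcal P\subseteq\mathcal N$, define a singular cube, depending on $x$ only through $x_{B\cup\mathcal P}$, by

$$
\Phi_B^{a,\mathcal P}:[0,1]^B\to K_{\mathcal P}(x),\qquad
\Phi_B^{a,\mathcal P}(\theta)=\int_0^1 b^a_{\mathcal P\cup\{k\in B:\,\theta_k>u\}}(x)\,du .
$$

It is affine on each of the $|B|!$ simplices obtained by ordering the coordinates of $\theta$, and its values at the vertices are points $b^a_A(x)$. For $j\in B$, its faces satisfy

$$
\Phi_B^{a,\mathcal P}\big|_{\theta_j=0}=\Phi_{B\setminus\{j\}}^{a,\mathcal P},\qquad
\Phi_B^{a,\mathcal P}(\{\theta_j=1\})\subseteq K_{\{j\}}(x). \tag{3.2}
$$

The inclusion is where the convexity of the fibres enters.

Now let $g(x)=\prod_kg_k(x_k)$, where each $g_k:\mathbb R^n\to\mathbb R$ is bounded and Lipschitz. Put $F_k=g_k\circ T_k$ and

$$
\omega_B=\prod_{k\notin B}F_k\ \bigwedge_{k\in B}dF_k,\qquad
h_B^{a,\mathcal P}(x)=\int_{\Phi_B^{a,\mathcal P}}\omega_B,\qquad h_B=h_B^{0,\emptyset}.
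$$

The wedge product and the coordinates of the cube are taken in increasing order. For $B=\emptyset$ the integral is evaluation at a point. By Lemma 6.1, the integral depends continuously on the vertices of the cube. Thus $h_B^{a,\mathcal P}$ is a Borel function of $x_{B\cup\mathcal P}$, and it is bounded if $\mathcal S$ is compact.

**Lemma 3.2.** *Fix $a$ and $\mathcal P$. For $j\notin B$ there are Borel functions $R_{B,j}$ of $x_{B\cup\mathcal P}$ such that*

$$
h_B^{a,\mathcal P}-h_B=\sum_{j\notin B}R_{B,j}-\sum_{j\in B}R_{B\setminus\{j\},j}\qquad\text{on }\mathcal S. \tag{3.3}
$$

*They vanish when $|B|\ge n$, and they are bounded if $\mathcal S$ is compact.*

*Proof.* Let $\varepsilon(j,B)=(-1)^{|\{i\in B:\,i<j\}|}$, so that $d\omega_B=\sum_{j\notin B}\varepsilon(j,B)\,\omega_{B\cup\{j\}}$. On $[0,1]\times[0,1]^B$ define

$$
H_B(u,\theta)=(1-u)\,\Phi_B^{0,\emptyset}(\theta)+u\,\Phi_B^{a,\mathcal P}(\theta),
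$$

and set

$$
R_{B,j}=\varepsilon(j,B)\int_{H_B}\omega_{B\cup\{j\}} .
$$

Measurability and boundedness follow as for $h_B^{a,\mathcal P}$. If $|B|\ge n$, the form has degree greater than $n$, so $R_{B,j}=0$.

Apply Stokes' formula (Lemma 6.1) to $\omega_B$ and $H_B$. The faces $u=1$ and $u=0$ contribute $h_B^{a,\mathcal P}-h_B$. For $j\in B$, the face $\theta_j=1$ is mapped into the convex set $K_{\{j\}}(x)$ by (3.2). Since $F_j$ is constant there, this face contributes nothing. The face $\theta_j=0$ contributes

$$
\varepsilon(j,B)\int_{H_{B\setminus\{j\}}}\omega_B=R_{B\setminus\{j\},j}.
$$

These contributions add up to $\int_{H_B}d\omega_B=\sum_{j\notin B}R_{B,j}$, which is (3.3). ∎

**Proposition 3.3.** *For all $a$ and $\mathcal P$,*

$$
\prod_{k=1}^Ng_k(x_k)=\sum_{|B|\le n}h_B^{a,\mathcal P}(x_{B\cup\mathcal P})\qquad\text{for all }x\in\mathcal S. \tag{3.4}
$$

*If every $g_k$ has compact support, each term is bounded on $\mathcal S$, even when $\mathcal S$ is unbounded.*

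*Proof.* Sum (3.3) over $|B|\le n$. Each $R_{B,j}$ with $|B|<n$ appears twice, with opposite signs, and those with $|B|=n$ vanish. So the right side of (3.4) does not depend on $(a,\mathcal P)$. For $\mathcal P=\mathcal N$ every cube is constant, with its value in $K_{\mathcal N}(x)$. The term $B=\emptyset$ then equals $g(x)$, and the other terms vanish. This proves (3.4).

Suppose the $g_k$ have compact support. By Lemma 2.2(iii), the set

$$
Z=\{t\in K:\ T_k(t)\in\operatorname{Spt}g_k\text{ for all }k\}
$$

is bounded. Write $\Phi=\Phi_B^{a,\mathcal P}$. If $\Phi(\theta)\notin Z$, some $F_k\circ\Phi$ vanishes near $\theta$, and so does the integrand defining $h_B^{a,\mathcal P}$.

Let $\Delta$ be one of the simplices on which $\Phi$ is affine. There the integrand is bounded by a constant depending only on $g$, times the $|B|$-dimensional Jacobian of $\Phi$. The contribution of $\Delta$ is therefore at most a constant times $\mathcal H^{|B|}(\Phi(\Delta)\cap Z)$. Since $\Phi(\Delta)$ lies in an affine subspace of dimension at most $|B|$, this is bounded independently of $x$. ∎

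**Proof of Theorem 3.1.** Let $\sigma$ be as in the second statement, and let the $g_k$ be Lipschitz with compact support. Proposition 3.3 with $(a,\mathcal P)=(0,\emptyset)$ gives

$$
\int g\,d\sigma=\sum_{|B|\le n}\int h_B\,d\sigma_B=0 .
$$

Such products determine finite signed measures, so $\sigma=0$. For the first statement, take $\sigma=\lambda-\lambda'$. It is carried by the support of the optimal plan $(\lambda+\lambda')/2$, which is monotone. ∎

## 4. Gluing the solutions of the reduced problems

We now work in the setting of Section 2.2. A *consistent $p$-family* consists of a solution $\tau_{\mathcal P}$ of (RMKP) for each $\mathcal P\subseteq\mathcal N$ with $|\mathcal P|=p$, such that any two have the same restriction to their common coordinates. Such a family defines a probability measure $\tau_A$ for every $|A|\le p$. By (2.3), $\tau_A$ is concentrated on $\mathcal S_A$.

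**Theorem 4.1.** *There are integers $p(n)\le Cn^3\log(2n)$ with the following property. Let $\mu_1,\dots,\mu_N$ be arbitrary Borel probability measures on compact subsets of $\mathbb R^n$, and let $p(n)\le p\le N$. Then $\lambda\mapsto(\lambda_{\mathcal P})_{|\mathcal P|=p}$ is a bijection from the optimal plans of (MKP) onto the consistent $p$-families.*

Formula (3.4) dictates what the glued measure must assign to a product function. To show that these values come from a positive measure, we need to locate points of $\mathcal S$ using few coordinates.

**Proposition 4.2.** *There are positive integers $m(n)\le Cn^3\log(2n)$ with the following property. For every $z\in(\mathbb R^n)^N$ and $r>0$ there is $\mathcal P\subseteq\mathcal N$ with $|\mathcal P|\le m(n)$ such that, for all $y\in\mathcal S$,*

$$
|y_k-z_k|\le r\ \text{ for all }k\in\mathcal P\quad\Longrightarrow\quad|y_k-z_k|\le81Nr\ \text{ for all }k\in\mathcal N .
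$$

### 4.1. Selecting few coordinates

We deduce Proposition 4.2 from two lemmas on sums of convex functions. The first treats a single scale.

**Lemma 4.3.** *Let $w_1,\dots,w_N:\mathbb R^n\to[0,\infty)$ be convex, and suppose that $W=\sum_kw_k$ satisfies $W(t)\le1+|t|^2$. There is $\mathcal P$ with $|\mathcal P|\le Cn^2\log(2n)$ such that, at every point of*

$$
Z=\{t:\ |t|\le2,\ W(t)\ge1/2\},
$$

*some $k\in\mathcal P$ satisfies $w_k(t)\ge1/(8N)$.*

*Proof.* We may assume $Z\neq\emptyset$. Let $M_k$ be the maximum of $w_k$ on $\{|t|\le3\}$. It is attained at $3e$ for some unit vector $e$, and convexity gives $w_k(ue)\ge M_k$ for $u\ge3$. If $\xi$ is a standard Gaussian vector, Jensen's inequality yields

$$
\mathbb E\,w_k(\xi)\ge\mathbb E\,w_k(\langle\xi,e\rangle e)\ge M_k\,\mathbb P(\xi_1\ge3).
$$

Since $\mathbb E\,W(\xi)\le n+1$, we obtain $M:=\sum_kM_k\le C_0n$ with $C_0$ absolute. Also, $w_k$ is $M_k$-Lipschitz on $\{|t|\le2\}$, being convex with values in $[0,M_k]$ on $\{|t|\le3\}$.

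Put $\eta=1/(8C_0n)$, and choose an $\eta$-net $D\subseteq Z$ with $|D|\le(1+4/\eta)^n$. Call $k$ *good* for $t\in D$ if

$$
w_k(t)\ge\eta M_k+\frac1{8N}.
$$

The other indices contribute at most $1/4$ to $W(t)$. So the $M_k$ of the good indices sum to at least $1/4$.

Draw $q$ indices independently, with probabilities $M_k/M$. The probability that some $t\in D$ receives no good index is at most $|D|e^{-q/(4C_0n)}$. This is less than $1$ for some $q\le Cn^2\log(2n)$. Let $\mathcal P$ be a successful sample. The Lipschitz bound then gives the conclusion on all of $Z$. ∎

The second lemma shows that only $O(n)$ scales need to be treated.

**Lemma 4.4.** *Let $\delta\ge0$, $\rho>0$, and write $[t]=(2\delta+|t|^2)^{1/2}$. Let $v_1,\dots,v_N:\mathbb R^n\to[0,\infty)$ be convex with $\sum_kv_k(t)\le\frac12[t]^2$, and let $\Sigma$ be the set where equality holds. There is $\mathcal P$ with $|\mathcal P|\le Cn^3\log(2n)$ for which*

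$$
Z(\mathcal P)=\Big\{t\in\Sigma:\ [t]\ge\rho,\ \ v_k(t)\le\frac{\rho\,[t]}{20N}\text{ for all }k\in\mathcal P\Big\}
$$

*is empty.*

*Proof.* Start with $\mathcal P_0=\emptyset$. As long as the closed set $Z(\mathcal P_{j-1})$ is non-empty, let $t_j$ minimize $[t]$ on it, and put $\rho_j=[t_j]\ge\rho$. We form $\mathcal P_j$ by adding two groups of indices to $\mathcal P_{j-1}$.

The first group is given by Lemma 4.3 for $w_k(t)=v_k(\rho_jt)/\rho_j^2$. If $t\in\Sigma$ and $\rho_j\le[t]\le2\rho_j$, one of these indices satisfies

$$
v_k(t)\ge\frac{\rho_j^2}{8N}\ge\frac{\rho\,[t]}{16N}.
$$

Hence $\rho_{j+1}>2\rho_j$ if the process continues.

For the second group, let $\ell_k$ be an affine function supporting $v_k$ at $t_j$. The sum of the $\ell_k$ supports $\frac12[t]^2$ at $t_j$, so it equals $\delta+\langle t_j,t\rangle-\frac12|t_j|^2$. By Carathéodory's theorem, $\frac1N\sum_k\ell_k$ is a convex combination of at most $n+2$ of the $\ell_k$. After adding these indices, we have

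$$
\langle t_j,t\rangle\le\frac12\rho_j^2+N\max_{k\in\mathcal P_j}v_k(t)\qquad\text{for all }t. \tag{4.1}
$$

Suppose $t_1,\dots,t_q$ have been chosen. Let $\Gamma$ be the Gram matrix of the vectors $t_j/\rho_j$. Its entries lie in $[-1,1]$. For $j\ge2$ we have $\rho_j^2\ge4\rho_1^2\ge8\delta$, so $\Gamma_{jj}\ge3/4$. For $i<j$ we have $t_j\in Z(\mathcal P_i)$, and (4.1) gives

$$
\Gamma_{ij}\le\frac{\rho_i}{2\rho_j}+\frac{\rho}{20\rho_i}\le2^{\,i-j-1}+\frac{2^{\,1-i}}{20}.
$$

For fixed $j$, these bounds sum over $i<j$ to less than $1$. Thus the positive entries of $\Gamma$ sum to at most $3q$. The sum of all entries of a Gram matrix is non-negative, so $\sum_{i,j}|\Gamma_{ij}|\le6q$. Since $\Gamma$ has rank at most $n$,

$$
\frac9{16}(q-1)^2\le(\operatorname{tr}\Gamma)^2\le n\sum_{i,j}\Gamma_{ij}^2\le6nq .
$$

Hence $q\le13n$. The process therefore stops after at most $13n$ steps, each of which adds at most $Cn^2\log(2n)$ indices. ∎

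**Proof of Proposition 4.2.** If some $X_k$ has no point within distance $r$ of $z_k$, take $\mathcal P=\{k\}$. Otherwise, let $x_k$ minimize $f_k-\langle s(z),\cdot\rangle$ among the points of $X_k$ within distance $r$ of $z_k$. Put $\delta=G(x)$, and define non-negative convex functions

$$
v_k(t)=\max_{y_k\in X_k}\big\{\langle s(x)+t,\ y_k-x_k\rangle-f_k(y_k)+f_k(x_k)\big\}.
$$

For $y\in X$ write $t_y=s(y)-s(x)$. By (2.2), the expressions in braces sum over $k$ to

$$
\delta+\tfrac12|t|^2-\tfrac12|t-t_y|^2-G(y).
$$

Thus $\sum_kv_k\le\frac12[t]^2$; this is a translated form of the inequality in [6, Theorem 4.1]. Moreover, if $y\in\mathcal S$, then $t_y\in\Sigma$ and each maximum is attained at $y_k$:

$$
v_k(t_y)=\langle s(y),y_k-x_k\rangle-f_k(y_k)+f_k(x_k). \tag{4.2}
$$

Let $\mathcal P$ be given by Lemma 4.4 with $\rho=80Nr$. Suppose that $y\in\mathcal S$ and $|y_k-z_k|\le r$ for $k\in\mathcal P$. By (4.2) and the choice of $x_k$,

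$$
v_k(t_y)\le\langle s(y)-s(z),\ y_k-x_k\rangle\le2r\,(|t_y|+Nr),\qquad k\in\mathcal P .
$$

If $[t_y]\ge\rho$, the right side is at most $4r[t_y]=\rho[t_y]/(20N)$, which would put $t_y$ in the empty set $Z(\mathcal P)$. Hence $[t_y]<\rho$.

Finally, fix any $k\in\mathcal N$ and replace the $k$-th coordinate of $y$ by $x_k$. By (2.2) and (4.2), the value of $G$ at the new point is $v_k(t_y)-\frac12|y_k-x_k|^2$. It is non-negative, so

$$
|y_k-x_k|^2\le2v_k(t_y)\le[t_y]^2<\rho^2 .
$$

Therefore $|y_k-z_k|\le80Nr+r\le81Nr$. ∎

### 4.2. Construction of the glued plan

**Proof of Theorem 4.1.** Put $p(n)=m(n)+n$. The map is well defined by (2.3) and injective by Theorem 3.1. To prove surjectivity, let $(\tau_{\mathcal P})$ be a consistent $p$-family. We apply Section 3 to the compact monotone set $\mathcal S$. The letter $L$ denotes constants depending only on $n$ and $N$.

*Step 1: a functional on products.* For $g=\prod_kg_k$ as in Section 3, define

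$$
\Lambda(g)=\sum_{|B|\le n}\int h_B\,d\tau_B .
$$

This expression is linear in each $g_k$ and depends only on the values of $g_k$ on the compact set $T_k(K)$.

Suppose that $|A|\le p$ and $g_k\equiv1$ for $k\notin A$. Then $h_B=0$ unless $B\subseteq A$. Integrating (3.4) against $\tau_A$ gives

$$
\Lambda(g)=\int g\,d\tau_A. \tag{4.3}
$$

Next, let $g$ be any product, $a\in\mathbb R^n$ and $|\mathcal P|\le m(n)$. For $|B|\le n$ we have $|B\cup\mathcal P|\le p$, so (3.3) can be integrated against $\tau_{B\cup\mathcal P}$. By consistency, the two occurrences of each $R_{B,j}$ have the same integral. They cancel on summing over $B$, and we obtain

$$
\Lambda(g)=\sum_{|B|\le n}\int h_B^{a,\mathcal P}\,d\tau_{B\cup\mathcal P}. \tag{4.4}
$$

*Step 2: discrete approximations.* For $r>0$, consider the partition of unity on $\mathbb R^n$ given by

$$
\eta_\zeta(t)=\prod_{l=1}^n\big(1-|t^l-\zeta^l|/r\big)_+,\qquad\zeta\in r\mathbb Z^n .
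$$

Each $\eta_\zeta$ is $(\sqrt n/r)$-Lipschitz and vanishes when $|t-\zeta|>\sqrt n\,r$. For $z\in(r\mathbb Z^n)^N$ put

$$
g_z(x)=\prod_{k\in\mathcal N}\eta_{z_k}(x_k),\qquad g_{z_A}(x_A)=\prod_{k\in A}\eta_{z_k}(x_k).
$$

Define the finitely supported signed measure

$$
\lambda^r=\sum_z\Lambda(g_z)\,\delta_z .
$$

By multilinearity and (4.3), for $|A|\le p$,

$$
(\lambda^r)_A=\sum_{z_A}\Big(\int g_{z_A}\,d\tau_A\Big)\delta_{z_A}\ \longrightarrow\ \tau_A\qquad\text{weakly as }r\to0. \tag{4.5}
$$

*Step 3: a uniform bound on the total variation.* For each $z$, let $\mathcal P=\mathcal P(z)$ be given by Proposition 4.2 with radius $\sqrt n\,r$. Thus

$$
x\in\mathcal S,\quad g_{z_{\mathcal P}}(x_{\mathcal P})>0\quad\Longrightarrow\quad|x-z|\le Lr. \tag{4.6}
$$

We estimate $\Lambda(g_z)$ by (4.4), with this $\mathcal P$ and with $a=s(z)$.

The cube $\Phi=\Phi_B^{a,\mathcal P}$ lies in $K_{\mathcal P}(x)$. So for $k\in\mathcal P$, the function $F_k\circ\Phi$ is the constant $\eta_{z_k}(x_k)$. It follows that $h_B^{a,\mathcal P}=0$ if $B$ meets $\mathcal P$. Otherwise the integrand contains the constant factor $g_{z_{\mathcal P}}(x_{\mathcal P})$.

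When this factor is non-zero, (4.6) and (3.1) put all vertices of $\Phi$ within distance $Lr$ of $a$. Then $\Phi$ is $Lr$-Lipschitz, and every $F_k\circ\Phi$ is $L$-Lipschitz with values in $[0,1]$. Hence $|h_B^{a,\mathcal P}|\le L\,g_{z_{\mathcal P}}$ on $\mathcal S$, and

$$
|\Lambda(g_z)|\le L\int g_{z_{\mathcal P}}\,d\tau_{\mathcal P},\qquad\mathcal P=\mathcal P(z). \tag{4.7}
$$

By (4.6) and (4.7), $\lambda^r$ is supported within distance $Lr$ of $\mathcal S$.

Now fix a set $\mathcal P$ with $|\mathcal P|\le m(n)$ and a point $\zeta\in(r\mathbb Z^n)^{\mathcal P}$ with $\int g_\zeta\,d\tau_{\mathcal P}>0$. Choose one $x\in\mathcal S$ with $g_\zeta(x_{\mathcal P})>0$. By (4.6), every lattice point $z$ with $\mathcal P(z)=\mathcal P$ and $z_{\mathcal P}=\zeta$ lies within distance $Lr$ of this $x$. There are at most $L$ such points. Summing (4.7), we get

$$
\|\lambda^r\|_{TV}\le L\sum_{|\mathcal P|\le m(n)}\ \sum_\zeta\int g_\zeta\,d\tau_{\mathcal P}\le2^NL .
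$$

Along a sequence $r\to0$, the measures $\lambda^r$ therefore converge weakly to a finite signed measure $\lambda$ on $\mathcal S$. By (4.5), $\lambda_A=\tau_A$ whenever $|A|\le p$.

*Step 4: positivity.* For $|\mathcal P|\le m(n)$, let $E_{\mathcal P}$ be the set of $x\in\mathcal S$ such that no other point of $\mathcal S$ has the same coordinates in $\mathcal P$. Its complement in $\mathcal S$ is $\sigma$-compact, so $E_{\mathcal P}$ is Borel.

These sets cover $\mathcal S$. Indeed, apply Proposition 4.2 with $z=x$ and $r=1/j$. Some $\mathcal P$ occurs for infinitely many $j$, and then $x\in E_{\mathcal P}$.

For compact $E\subseteq E_{\mathcal P}$ we have $E=\mathcal S\cap\pi_{\mathcal P}^{-1}(\pi_{\mathcal P}E)$, and therefore

$$
\lambda(E)=\tau_{\mathcal P}(\pi_{\mathcal P}E)\ge0 .
$$

By inner regularity, $\lambda\ge0$. Since $\lambda$ has marginals $\mu_k$ and is concentrated on $\mathcal S$, it is an optimal plan with the prescribed restrictions. ∎

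## 5. Applications and examples

### 5.1. A converse to the reduction argument

For the quadratic cost, Theorem 4.1 gives a converse to [2, Proposition 3.1], and a necessary and sufficient condition for uniqueness.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1:*

*(i) a plan $\lambda\in\Pi(\mu_1,\dots,\mu_N)$ is optimal if and only if $\lambda_{\mathcal P}$ solves (RMKP) for every $|\mathcal P|=p$;*

*(ii) (MKP) has a unique solution if and only if there is exactly one consistent $p$-family.*

*Proof.* Part (ii) and the necessity in (i) are immediate. If the restrictions of $\lambda$ solve the reduced problems, Theorem 4.1 gives an optimal plan with the same restrictions. Since $p\ge2$ and $c$ is a sum of functions of two coordinates, the two plans have the same cost. ∎

Wasserstein barycenters with positive weights $\alpha_k$ summing to $1$ are the laws of $\sum_k\alpha_kx_k$ under the plans that maximize $\int|\sum_k\alpha_kx_k|^2$; see [1, Section 4]. The dilations $x_k\mapsto\alpha_kx_k$ turn this problem into (MKP), so all our results apply to it.

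### 5.2. Marginals of intermediate dimension

Partial regularity of one marginal lowers the number of coordinates needed.

**Theorem 5.2.** *Let $0\le d\le n-1$. Suppose that the $\mu_k$ have finite second moments and that $\mu_1$ vanishes on countably $\mathcal H^{n-d-1}$-rectifiable sets. If two optimal plans have the same restriction to $\{1\}\cup B$ for every $|B|\le d$, then they are equal.*

*Proof.* Let $\mathcal S$ be the support of the average of the two plans. We use the following result of Alberti and Ambrosio [4, Section 2]: the points at which a maximal monotone operator on $\mathbb R^n$ has a value of dimension at least $d+1$ form a countably $\mathcal H^{n-d-1}$-rectifiable set.

Applied to $T_1^{-1}$, it shows that $K_{\{1\}}(x)$ has dimension at most $d$ for almost every $x$, with respect to either plan. The cube $\Phi_B^{0,\{1\}}$ lies in this set, so $h_B^{0,\{1\}}=0$ almost everywhere when $|B|>d$. Integrating (3.4) with $\mathcal P=\{1\}$, we see that the two plans agree on all products of compactly supported Lipschitz functions. ∎

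The case $d=1$ covers every $\mu_1\ll\mathcal H^{n-1}$, such as the measures on planes and convex hypersurfaces considered in [2]. For such $\mu_1$, and arbitrary other marginals, an optimal plan is determined by the $N-1$ restrictions $\lambda_{\{1,j\}}$. None of them needs to be induced by a map.

### 5.3. Sharpness

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

**Example 5.3 (recovery needs $n$ coordinates).** Let $2\le n\le N$. Take $\mu_k=\frac12(\delta_{e_k}+\delta_{-e_k})$ for $k\le n$, and $\mu_k=\delta_0$ for $k>n$. The cost is constant on the product of the supports, so all plans are optimal. Consider the uniform measures on the sign patterns with product $+1$ and with product $-1$. They are distinct optimal plans with the same restrictions to any $n-1$ coordinates.

**Example 5.4 (gluing needs $2n$ coordinates).** Let $n\ge2$ and $N\ge2n$. Take

$$
X_{2l-1}=\{0,e_l\},\qquad X_{2l}=\{0,-e_l\}\qquad(1\le l\le n),
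$$

each with mass $2/3$ at $0$, and let $X_k=\{0\}$ for $k>2n$.

With $f_k=\frac12|\cdot|^2$, the function $G$ in (2.2) counts the $l$ for which both $x_{2l-1}$ and $x_{2l}$ are non-zero. The map $s$ identifies its zero set $\mathcal S$ with $\{-1,0,1\}^n$. The uniform measure on $\mathcal S$ has the prescribed marginals. Hence it is optimal, and every optimal plan is concentrated on $\mathcal S$. In particular, the minimizing set of any other potentials contains $\mathcal S$.

Let $j(x)$ be the number of non-zero coordinates of $x$, and define a signed measure on $\mathcal S$ by

$$
\nu(\{x\})=3^{-n}\big(1-2(-\tfrac12)^{j(x)}\big).
$$

The function $(-\frac12)^{j(x)}$ is a product of $n\ge2$ factors, each summing to zero over $\{-1,0,1\}$. So $\nu$ has marginals $\mu_k$. Its only negative atom is $\nu(\{0\})=-3^{-n}$, and each point with $j(x)=1$ has mass $2\cdot3^{-n}$.

A restriction to $p<2n$ coordinates merges $0$ with at least one such point, and is therefore a probability measure. By (2.3), the restrictions of $\nu$ form a consistent $p$-family, for every choice of potentials. If $n\le p<2n$ and this family came from an optimal plan $\lambda$, Theorem 3.1 would give $\lambda=\nu$. This is impossible, since $\nu$ is not positive.

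Examples 5.3 and 5.4 show that, for $n\ge2$, the least admissible $p(n)$ in Theorem 4.1 satisfies

$$
2n\le p(n)\le Cn^3\log(2n).
$$

We have not determined its exact value.

**Example 5.5 (the sign of the cost matters).** Consider the repulsive cost $-c$ on the line, with $N=2q$ marginals uniform on $\{-1,1\}$. Every plan concentrated on $\{s=0\}$ is optimal. Take the law of $(\xi_1,-\xi_1,\dots,\xi_q,-\xi_q)$, where $\xi$ is uniform on the sign patterns with a prescribed product. For $q\ge2$, the two choices of product give distinct optimal plans with the same restrictions to any $q-1$ coordinates. For this cost, no bound independent of $N$ exists even when $n=1$.

## 6. Appendix

For a Lipschitz map $\Psi:[0,1]^m\to\mathbb R^n$ and Lipschitz functions $F_0,\dots,F_m$ on $\mathbb R^n$, we use the definition

$$
\int_\Psi F_0\,dF_1\wedge\dots\wedge dF_m=\int_{[0,1]^m}(F_0\circ\Psi)\,\det\big(\partial_l(F_k\circ\Psi)\big)_{k,l=1}^m\,d\theta .
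$$

**Lemma 6.1.** *This integral is continuous under locally uniform convergence of $\Psi$ and the $F_k$ with bounded Lipschitz constants. It vanishes if $m>n$. For a form $\omega$ of the above type and of degree $m-1$,*

$$
\int_\Psi d\omega=\sum_{l=1}^m(-1)^{l-1}\Big(\int_{\Psi|_{\theta_l=1}}\omega-\int_{\Psi|_{\theta_l=0}}\omega\Big),
$$

*where $d\omega$ is computed by the usual rules.*

*Proof.* If maps from $[0,1]^m$ to $\mathbb R^m$ converge uniformly with bounded Lipschitz constants, their Jacobian determinants converge weak-star in $L^\infty$ [7, Chapter 8]. This proves the first assertion. The other two are classical for smooth data. They follow in general by mollifying the $F_k$ and a Lipschitz extension of $\Psi$, and applying the first assertion on the cube and on each of its faces. ∎

## References

[1] M. Agueh and G. Carlier, Barycenters in the Wasserstein space, *SIAM J. Math. Anal.* 43 (2011).

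[2] M. A. Ahmadpoor and A. Moameni, Uniqueness of optimal plans for multi-marginal mass transport problems via a reduction argument, arXiv:2305.08650.

[3] M. A. Ahmadpoor and A. Moameni, Stratified Monge-Kantorovich optimal transport problems, arXiv:2404.13616.

[4] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.* 230 (1999).

[5] J. M. Altschuler and E. Boix-Adserà, Wasserstein barycenters can be computed in polynomial time in fixed dimension, *J. Mach. Learn. Res.* 22 (2021).

[6] S. Bartz, H. H. Bauschke, H. M. Phan and X. Wang, Multi-marginal maximal monotonicity and convex analysis, arXiv:1901.03777.

[7] B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed., Springer, 2008.

[8] J. Delon, N. Gozlan and A. Saint-Dizier, Generalized Wasserstein barycenters between probability measures living on different subspaces, arXiv:2105.09755.

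[9] W. Gangbo and R. J. McCann, Shape recognition via Wasserstein distance, *Quart. Appl. Math.* 58 (2000).

[10] W. Gangbo and A. Święch, Optimal maps for the multidimensional Monge–Kantorovich problem, *Comm. Pure Appl. Math.* 51 (1998).

[11] N. A. Gladkov, A. V. Kolesnikov and A. P. Zimin, The multistochastic Monge–Kantorovich problem, *J. Math. Anal. Appl.* 506 (2022), 125666.

[12] H. G. Kellerer, Duality theorems for marginal problems, *Z. Wahrsch. Verw. Gebiete* 67 (1984).

[13] Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem, *SIAM J. Math. Anal.* 46 (2014).

[14] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Woźniakowski, On decompositions of multivariate functions, *Math. Comp.* 79 (2010).

[15] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

[16] A. Moameni and B. Pass, Solutions to multi-marginal optimal transport problems concentrated on several graphs, arXiv:1507.05923.

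[17] A. N. Varchenko and I. M. Gelfand, Heaviside functions of a configuration of hyperplanes, *Funct. Anal. Appl.* 21 (1987).

[18] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[19] N. N. Vorob'ev, Consistent families of measures and their extensions, *Theory Probab. Appl.* 7 (1962).
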